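# The Price of Expertise: Minimax Regret in Linear Stackelberg Games with an Omniscient Follower

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a repeated cooperative Stackelberg game with a $d$-dimensional linear reward, which the follower knows and the leader must learn. Zhao, Zhu, Jiao and Jordan (2023) placed the worst-case regret between $T^{(d-4)/(d-2)}$ and $T^{(d+1)/(d+2)}$. We close this gap. When the follower's responses are noisy or unobserved, the minimax regret is $\Theta(T^{(d+1)/(d+3)})$ for all $d\ge3$, which improves both bounds. When responses are observed exactly, it is $\Theta(T^{(d-4)/(d-2)})$ for $d\ge7$ and $\widetilde\Theta(\sqrt T)$ for $d\le6$, and UCB attains it. The constants are independent of $d$. For Lipschitz features and $d\ge6$, we also determine the minimax regret at every level of response noise, up to factors polynomial in the dimensions and $\log T$. It passes through five regimes.

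## 1 Introduction

A learner that works with an expert sees its mistakes only after the expert has corrected them. Consider a robot that hands parts to a skilled worker. The worker compensates for a poor handover, so that many poor handovers lead to the same outcome, and the robot gets little indication of how to improve.

Zhao et al. (2023) model this as a repeated Stackelberg game. In round $t$ the leader plays $a_t$. The follower, who knows $\theta^\star\in\mathbb R^d$, replies with an action $b_t$ that maximizes the shared reward $\theta^\star\cdot\phi(a_t,b)$. A leader in control of both actions would face a linear bandit, with regret $\widetilde O(d\sqrt T)$. Their main theorem, the *curse of expertise*, shows that the follower's help can raise the regret to $\Omega(T^{(d-4)/(d-2)})$. Their upper bound is $O(T^{(d+1)/(d+2)})$. This leaves the number of rounds needed for average regret $\epsilon$ anywhere between $\epsilon^{-(d-2)/2}$ and $\epsilon^{-(d+2)}$.

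The true rate depends on how well the leader sees the follower. There are three scenarios.

1. **Unobserved responses.** The robot sees only the outcome. It must compare many handovers whose rewards are nearly equal.
2. **Exact responses.** The robot sees each correction. One correction rules out every parameter under which the worker would have acted differently.
3. **Noisy responses.** The robot has an imprecise sensor. It detects large changes in the worker's behavior quickly and small ones slowly.

### 1.1 Main results

Our first result strengthens the curse of expertise and gives a matching upper bound.

**Theorem 1.1 (Unobserved responses, informal).** *If responses are unobserved, or are observed with any fixed positive noise level, the minimax regret over linear games is $\Theta(T^{(d+1)/(d+3)})$.*

The lower bound of Zhao et al. holds even with exact responses. We show that in that case it is the upper bound that must come down.

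**Theorem 1.2 (Exact responses, informal).** *With exact responses, the minimax regret is $\Theta(T^{(d-4)/(d-2)})$ for $d\ge7$ and $\widetilde\Theta(\sqrt T)$ for $d\le6$.*

These are the two ends of one curve. Let $s$ be the response noise level multiplied by the Lipschitz constant of $\phi$ in $b$.

**Theorem 1.3 (Noisy responses, informal).** *Let $d\ge6$, $s_1=T^{2/(d+2)}$ and $s_2=T^{\frac{(d-2)(d+3)}{2(d-1)(d+2)}}$. For fixed dimensions and up to logarithmic factors, the minimax regret is as follows.*

| Noise level | Minimax regret |
|---|---|
| $0\le s\le1$ | $T^{(d-4)/(d-2)}$ |
| $1\le s\le s_1$ | $s^{4/(d-2)}\,T^{(d-4)/(d-2)}$ |
| $s_1\le s\le s_2$ | $T^{d/(d+2)}$ |
| $s_2\le s\le\sqrt T$ | $s^{(d-1)/(d+3)}\sqrt T$ |
| $s\ge\sqrt T$ | $T^{(d+1)/(d+3)}$ |

### 1.2 Related work

**Decentralized Stackelberg games.** The model and the bounds quoted above are from Zhao et al. (2023, Theorem 3.1 and Corollary 3.4). We know of no later improvement to either bound. They anticipated that noise would strengthen their lower bound, without giving a rate. They also proposed the template for UCB with response observations that we use in Section 4. Kao et al. (2022) and Donahue et al. (2024) study games in which the follower is learning as well.

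**ReLU and ridge bandits.** Hiding the best action in one of many spherical caps is a standard source of exponential lower bounds (Dong et al., 2021; Foster et al., 2021; Li et al., 2022). Our lower bounds use this idea. Brukhim et al. (2023) give upper bounds for ReLU bandits by sphere packing, and Rajaraman et al. (2023) study general ridge functions. The leader's reward here is an arbitrary maximum of linear functions of the parameter and need not be a ridge function.

**Polytope approximation.** A convex body in the unit ball has an $\epsilon$-approximation with $O_d(\epsilon^{-(d-1)/2})$ facets (Dudley, 1974) or vertices (Bronshtein and Ivanov, 1975). Lemma 3.3 is a form of this classical fact, and the greedy procedure we pair it with is of the kind studied by Kamenev (1992). Our proof uses the parametrization of monotone sets due to Minty (1962). The new geometric step is Lemma 4.1, which removes one dimension from the bound.

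## 2 Formulation

A *linear game* consists of compact sets $\mathcal A\subseteq\mathbb B^{d_1}$, $\mathcal B\subseteq\mathbb B^{d_2}$ and $\Theta\subseteq\mathbb B^d$, and a continuous map $\phi:\mathcal A\times\mathcal B\to\mathbb B^d$ with $0\le\theta\cdot\phi\le1$ for all $\theta\in\Theta$. Here $\mathbb B^m$ is the Euclidean unit ball. We assume $d\ge3$. The leader knows the game, the noise levels and the horizon $T\ge2$, but not the parameter $\theta^\star\in\Theta$. Write
$$\Phi=\phi(\mathcal A\times\mathcal B),\qquad \overline h_\theta(a)=\max_{b}\theta\cdot\phi(a,b),\qquad V(\theta)=\max_{y\in\Phi}\theta\cdot y,\qquad f=\overline h_{\theta^\star}.$$

The follower answers $a$ with a best response $b^\star(a)$, breaking ties by a fixed rule that the leader need not know. Put $x(a)=\phi(a,b^\star(a))$, so that $f(a)=\theta^\star\cdot x(a)$. After playing $a_t$, the leader observes
$$r_t=f(a_t)+\nu_t,\qquad \hat b_t=b^\star(a_t)+\xi_t .$$
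The noises are centered and independent of the past. The scalar $\nu_t$ is $1$-sub-Gaussian, and the vector $\xi_t$ is $\sigma_b$-sub-Gaussian in every direction.

The *gap* of an action $a$ is $V(\theta^\star)-f(a)$. The regret $\mathcal R(T)$ is the expected sum of the gaps of $a_1,\dots,a_T$. Our lower bounds use independent Gaussian noise. As in Zhao et al. (2023), the hard game may depend on $T$.

**Notations.** We set $p=(d-2)/2$. The letters $C,C_0,c_0$ and the symbols $\lesssim,\gtrsim$ involve only absolute constants, and $C$ may change from line to line. The volume of $\mathbb B^m$ is $\omega_m$; recall that $\omega_m\le2\omega_{m-1}$. An action $a$ *offers* a feature $y$ if $y=\phi(a,b)$ for some $b$. In that case $f(a)\ge\theta^\star\cdot y$.

## 3 Unobserved responses: A stronger curse of expertise

### 3.1 An improved lower bound

**Theorem 3.1.** *For every $d\ge3$, $T\ge2$ and $\sigma_b>0$, there is a linear game in which every algorithm satisfies, for some $\theta^\star\in\Theta$,*
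$$\mathcal R(T)\gtrsim T^{(d+1)/(d+3)}.$$
*In particular, this holds when responses are unobserved.*

The proof, in Appendix A.1, uses the following game.

**Example 3.2.** Let $\eta\in(0,1/3]$ and $\Delta\in(0,1)$. Let $\mathcal A=\{u_1,\dots,u_N\}$ consist of unit vectors in $\mathbb R^d$ with $u_i\cdot e_d\ge1/2$ and $u_i\cdot u_j\le1-2\Delta$ for $i\ne j$. Set
$$\mathcal B=\{(b_0,b')\in[0,1]\times\mathbb R^d: b_0+\|b'\|\le1\},\qquad \phi(a,b)=\tfrac23e_d+\eta\big(b_0a+(1-\Delta)b'\big).$$
The parameters are $\theta_i=\lambda_iu_i$, where $1/\lambda_i=2u_i\cdot e_d+3\eta(1-\Delta)\in[1,3]$.

Then $\|\phi\|\le1$, $0\le\theta_i\cdot\phi\le1$, and
$$\overline h_{\theta_i}(u_j)=\lambda_i\Big(\tfrac23u_i\cdot e_d+\eta\max\{u_i\cdot u_j,\,1-\Delta\}\Big)=\tfrac13+\lambda_i\eta\Delta\,\mathbf 1\{i=j\}.\tag{1}$$

In the example of Zhao et al., the follower falls back on a single feature, which uses up one coordinate. Here the follower falls back on a whole ball, so the optimal action can hide on a sphere of one more dimension.

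### 3.2 A matching upper bound

Call a sequence of pairs $(\theta_i,y_i)$ in $\mathbb R^d\times\mathbb R^d$ *$\epsilon$-separated* if, for all $i\ne j$,
$$g_{ij}:=\theta_i\cdot(y_i-y_j)\ge0\qquad\text{and}\qquad g_{ij}+g_{ji}\ge\epsilon .$$

**Lemma 3.3.** *For $\epsilon\in(0,1]$, an $\epsilon$-separated sequence in $\mathbb B^d\times\mathbb B^d$ has length at most $C^d\epsilon^{-(d-1)/2}$.*

Given a compact set $Y$ of features and a set $S$ of parameters, we define $\mathsf{Net}(Y,S,\epsilon)$ greedily. Start from an empty list. While some $\theta\in S$ satisfies $\max_{y\in Y}\theta\cdot y>\max_i\theta\cdot y_i+\epsilon$, append $\theta$ and one of its maximizers in $Y$. Here $\max\emptyset=-\infty$.

The list is $\epsilon$-separated by construction. When the procedure stops, it returns the features $y_i$. For every $\theta\in S$, one of them is $\epsilon$-optimal in $Y$.

**Theorem 3.4.** *In every linear game, the leader can achieve $\mathcal R(T)\lesssim T^{(d+1)/(d+3)}$ without observing responses.*

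The leader runs a finite-armed bandit algorithm on actions that offer the features of $\mathsf{Net}(\Phi,\Theta,\epsilon)$. Together with Theorem 3.1, this shows that the sample complexity is of order $\epsilon^{-(d+3)/2}$ for each fixed $d$.

## 4 Exact responses: UCB is optimal

### 4.1 Algorithm description

Suppose $\sigma_b=0$, so that the leader sees $x_t=x(a_t)$. Let
$$M_t=I+\sum_{k<t}x_kx_k^\top,\qquad \hat\theta_t=M_t^{-1}\sum_{k<t}r_kx_k,\qquad \beta=1+\sqrt{d\log(1+T)+2\log T}.$$

> **Algorithm 1 (UCB with exact responses).** In round $t$:
>
> 1. Let $\Theta_t$ be the set of $\theta\in\Theta$ with $\|\theta-\hat\theta_k\|_{M_k}\le\beta$ for all $k\le t$ and $\overline h_\theta(a_k)=\theta\cdot x_k$ for all $k<t$.
> 2. Choose $(\theta_t,y_t)\in\Theta_t\times\Phi$ maximizing $\theta\cdot y$.
> 3. Play an action $a_t$ that offers $y_t$. If $\Theta_t$ is empty, play arbitrarily.

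### 4.2 Regret bound

A past response is nearly optimal under all the optimistic parameters chosen later. We call such a feature an *anchor*. Anchors shorten separated sequences.

**Lemma 4.1.** *Let $\epsilon\in(0,1]$, $K\ge1$ and $\eta\ge0$. Let $(\theta_i,y_i)_{i\le N}$ be $\epsilon$-separated in $\mathbb B^d\times\mathbb B^d$. Suppose that $z_1,\dots,z_N\in\mathbb B^d$ satisfy, for all $i,j$,*
$$\|z_i-z_j\|\le\eta,\qquad \theta_i\cdot z_i\ge\theta_i\cdot y_i-K\epsilon,\qquad \theta_i\cdot z_j\le\theta_i\cdot y_i+K\epsilon .$$
*Then*
$$N\le(CK)^d\Big(\epsilon^{-(d-2)/2}+(\eta/\epsilon)^{(d-1)/2}\Big).$$

Lemma 3.3 is proved by packing segments into a ball. Sliding $y_i$ towards $z_i$ turns each segment into a parallelogram, and fewer parallelograms fit.

**Theorem 4.2.** *If $\sigma_b=0$, then in every linear game Algorithm 1 satisfies*
$$\mathcal R(T)\lesssim\begin{cases}T^{(d-4)/(d-2)},&d\ge7,\\ \sqrt T\log T,&d\le6.\end{cases}$$

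**Remark 4.3.** The first bound matches Theorem 3.1 of Zhao et al. (2023). Proposition 5.2 below recovers that lower bound in our normalization, with an absolute constant. The second bound is optimal up to the logarithm, because two-armed bandits are linear games with $|\mathcal B|=1$. With exact responses, the follower therefore worsens the exponent of $T$ precisely when $d\ge7$.

## 5 Noisy responses

Say that a game has *noise level at most $s$* if $\|\phi(a,b)-\phi(a,b')\|\le L\|b-b'\|$ for all $a,b,b'$, for some $L$ with $L\sigma_b\le s$. Put $\bar s=\max\{1,s\}$ and
$$\Psi(T,s)=\min\Big\{\bar s^{\frac4{d-2}}\,T^{\frac{d-4}{d-2}},\ T^{\frac d{d+2}}\Big\}+\sqrt T\,\min\{s,\sqrt T\}^{\frac{d-1}{d+3}}.$$
We write $\Lambda$ for any factor of the form $C(d+d_2+\log T)^C$.

**Theorem 5.1.** *Let $d\ge6$ and $s\ge0$. In every linear game with noise level at most $s$, the leader can achieve $\mathcal R(T)\le\Lambda\Psi(T,s)$. In some such game, with $d_2\le d+1$, every algorithm has $\mathcal R(T)\gtrsim\Psi(T,s)$ for some $\theta^\star$.*

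### 5.1 Lower bounds

The second term of $\Psi$ comes from Example 3.2, with $\eta$ small enough that noise hides the follower's movements. The first comes from adding noise to a shifted copy of the ReLU game of Zhao et al.

**Proposition 5.2.** *For every $s\ge0$, there is a linear game with $d_2=1$ and noise level at most $s$ in which every algorithm satisfies, for some $\theta^\star$,*
$$\mathcal R(T)\gtrsim\min\big\{\bar s^{4/(d-2)}T^{(d-4)/(d-2)},\ T^{d/(d+2)}\big\}.$$

### 5.2 Moderate noise: Testing the responses

Let $\Gamma=C(d_2+\log T)$. By repeating an action $a$, the leader can estimate $f(a)$ to accuracy $\delta$ in at most $1+\Gamma/\delta^2$ rounds. It can estimate $x(a)$ to accuracy $\delta$, by a point of $\Phi$, in at most $1+\Gamma s^2/\delta^2$ rounds (see Appendix C).

Estimating every response this precisely is too expensive. Instead, the leader tests responses coarsely, and measures one precisely only when doing so will halve the volume of a convex confidence set $\mathcal C$. The use of widths and volume as a measure of progress follows contextual pricing (Cohen et al., 2016).

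Define the *width* of a feature and the *certified value* of an action by
$$w(y)=\max_{\theta,\theta'\in\mathcal C}(\theta-\theta')\cdot y,\qquad \ell(a)=\max_b\min_{\theta\in\mathcal C}\theta\cdot\phi(a,b).$$
The routine $\mathsf{Cut}(a)$ computes estimates $\hat x,\hat r$ of $x(a),f(a)$ to accuracy $\delta$. It then replaces $\mathcal C$ by $\{\theta\in\mathcal C:|\theta\cdot\hat x-\hat r|\le3\delta\}$.

> **Algorithm 2 (Elimination by response tests).** Start with $\mathcal A'=\mathcal A$, $v=0$ and $\epsilon=1/4$. Repeat the following phase until time runs out.
>
> 1. Set $\delta=\epsilon/(64d)$, $J=\lceil\log_2(8/\epsilon)\rceil$, $\rho_j=2^{j-1}\epsilon$ and $\mathcal C=2\mathbb B^d$. Call $\mathsf{Cut}(a_0)$ for some $a_0\in\mathcal A'$.
> 2. *Sweep.* For each $\tau\in\{v+\epsilon,v+2\epsilon\}$ and $j=1,\dots,J$, let
> $$\mathcal A_\tau=\{a\in\mathcal A':\ell(a)\le\tau\},\qquad Y_{\tau,j}=\{y\in\phi(\mathcal A_\tau\times\mathcal B):w(y)\le\rho_j\},$$
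> $$S_{\tau,j}=\Big\{\theta\in\mathcal C:\max_{y\in Y_{\tau,j}}\theta\cdot y\in[v,v+4\epsilon]\Big\}.$$
> For each $y\in\mathsf{Net}(Y_{\tau,j},S_{\tau,j},\epsilon/(4J))$, pick $a\in\mathcal A_\tau$ offering $y$, and estimate $x(a)$ to accuracy $\rho_j/32$. If the estimate has width above $3\rho_j/8$, raise an *alarm*: call $\mathsf{Cut}(a)$ and restart step 2.
> 3. If some $a\in\mathcal A'$ has $\ell(a)>v+2\epsilon$, replace $\mathcal A'$ by $\{a\in\mathcal A':\ell(a)\ge v+\epsilon\}$ and then $v$ by $v+\epsilon$. In either case, replace $\epsilon$ by $3\epsilon/4$.

At width $\rho$ there are about $(\rho/\epsilon)^p$ tests, each taking about $\bar s^2/\rho^2$ rounds. When $d\ge6$, the product is largest at the coarsest width.

**Proposition 5.3.** *For $d\ge6$, Algorithm 2 satisfies $\mathcal R(T)\le\Lambda\,\bar s^{4/(d-2)}T^{(d-4)/(d-2)}$.*

Padding with zero coordinates gives regret $\Lambda\bar s\sqrt T$ for $d<6$. Thus a constant noise level $s$ leaves the exponents of Theorem 4.2 unchanged in every dimension.

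### 5.3 Heavy noise: Locating the anchors

Under heavy noise the leader compares actions by their rewards, using successive elimination (Even-Dar et al., 2006). Responses serve only to locate a small set of anchors. For $s\ge1$, let
$$\kappa=c_0s^{4/(d+3)},\qquad Q=s^{2(d-1)/(d+3)},\qquad \epsilon_*=C_0T^{-2/(d+2)}+\sqrt{Q/T},$$
where $c_0$ is small and $C_0\ge1$ is large.

> **Algorithm 3 (Elimination on anchored nets).** Start with any action $a_0$. For $\epsilon=\frac12,\frac14,\dots$, as long as $\epsilon\ge\epsilon_*$:
>
> 1. Estimate $x(a_0)$ by $\hat x$, to accuracy $\kappa\epsilon$. Let $X=\{z\in\Phi:\|z-\hat x\|\le\kappa\epsilon\}$ and $S=\{\theta\in\Theta:\max_{z\in X}\theta\cdot z\ge V(\theta)-2\epsilon\}$.
> 2. Take one action offering each feature of $\mathsf{Net}(\Phi,S,\epsilon/2)$.
> 3. For $\gamma=1,\frac12,\dots,\epsilon/8$, estimate $f$ to accuracy $\gamma$ at each surviving action. Discard those whose estimate is more than $2\gamma$ below the largest.
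> 4. Let $a_0$ be any survivor.
>
> Play $a_0$ in all remaining rounds.

**Proposition 5.4.** *For $s\ge1$, Algorithm 3 satisfies $\mathcal R(T)\lesssim\Gamma\big(T^{d/(d+2)}+s^{(d-1)/(d+3)}\sqrt T\big)$.*

## 6 Conclusions

We have determined the worst-case cost of learning beside an omniscient follower. The sample complexity is of order $\epsilon^{-(d+3)/2}$ when responses are hidden. It falls to $\epsilon^{-(d-2)/2}$ when they are seen exactly and $d\ge7$. Theorem 5.1 describes the passage between these rates.

Two questions remain. For $d\le5$, we have not determined the optimal dependence on $s$ throughout $1\ll s\ll\sqrt T$. Our guarantees are also purely statistical, and it would be useful to know for which feature maps the algorithms can be run efficiently.

## A Proofs in Section 3

### A.1 Proof of Theorem 3.1

We use two standard facts.

**Packing.** For $m\ge2$, there are $N\ge(6\Delta)^{-(m-1)/2}$ unit vectors in $\mathbb R^m$ with last coordinate at least $1/2$ and pairwise inner products at most $1-2\Delta$. To see this, take a maximal subset of $\frac{\sqrt3}2\mathbb B^{m-1}$ with pairwise distances at least $2\sqrt\Delta$. By comparing volumes, it has at least $(3/(16\Delta))^{(m-1)/2}$ points. Lifting it to the upper hemisphere does not decrease distances.

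**Change of measure.** Suppose there are $N\ge4$ actions, and that under $\theta_i$ every action other than $u_i$ has gap at least $\epsilon$. Fix an algorithm. Let $P_i$ be the law of the history under $\theta_i$, and $P_0$ its law in a reference environment. Let $n_i$ count the plays of $u_i$, and choose $i$ with $E_0n_i\le T/N$. If $\mathrm{TV}(P_0,P_i)\le1/2$, then $E_in_i\le T/N+T/2$, and so
$$\mathcal R(T)\ge\epsilon T/4\quad\text{under }\theta_i.\tag{2}$$
By Pinsker's inequality, it suffices that $\mathrm{KL}(P_0\|P_i)\le1/2$.

Now let $1\le q\le\sqrt T$. Take Example 3.2 with
$$\eta=\frac q{3\sqrt T},\qquad \Delta=\frac{q^{-4/(d+3)}}{24},\qquad N\ge(6\Delta)^{-(d-1)/2}\ge4,$$
and suppose first that $\sigma_b\ge\sqrt{2T}$. In the reference environment, every action has mean reward $1/3$ and response $0$. By (1), the bound $\|b\|\le1$ on $\mathcal B$, and the chain rule,
$$\mathrm{KL}(P_0\|P_i)\le\frac TN\cdot\frac{\eta^2\Delta^2}2+\frac T{2\sigma_b^2}\le q^2(6\Delta)^{(d+3)/2}+\frac14\le\frac12 .$$
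The nonzero gaps are at least $\eta\Delta/3$, so (2) gives
$$\mathcal R(T)\ge\tfrac1{864}\sqrt T\,q^{(d-1)/(d+3)}.\tag{3}$$
Taking $q=\sqrt T$ proves the claim in this case.

If $\sigma_b<\sqrt{2T}$, put $c=\sigma_b/\sqrt{2T}$. Replace $\mathcal B$ by $c\mathcal B$ and $\phi(a,b)$ by $\phi(a,b/c)$. Dividing the observed responses by $c$ recovers the problem just analyzed. ∎

### A.2 Proof of Lemma 3.3

At most one $\theta_i$ is zero; discard it. Rescale the others to unit length, which does not decrease any $g_{ij}$. For $i\ne j$ and $\lambda,\lambda'\in[1,2]$,
$$(\lambda\theta_i-\lambda'\theta_j)\cdot(y_i-y_j)=\lambda g_{ij}+\lambda'g_{ji}\ge\epsilon .$$
For all vectors $u,u'$ we have
$$\|u+u'\|^2\ge4\,u\cdot u'.\tag{4}$$
Hence the unit segments $\{\lambda\theta_i+y_i:\lambda\in[1,2]\}$ are at distance at least $2\sqrt\epsilon$ from each other. The open cylinders of radius $\sqrt\epsilon$ around them are disjoint and lie in $4\mathbb B^d$. The length $N$ of the sequence therefore satisfies $(N-1)\,\omega_{d-1}\epsilon^{(d-1)/2}\le4^d\omega_d$. ∎

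### A.3 Proof of Theorem 3.4

By Lemma 3.3, $\mathsf{Net}(\Phi,\Theta,\epsilon)$ has $N\le(C_0/\epsilon)^{(d-1)/2}$ features. Choose an action offering each. One of these actions has gap at most $\epsilon$.

Run MOSS (Audibert and Bubeck, 2009) on them. On $N$ arms with $1$-sub-Gaussian noise and means in $[0,1]$, its regret is at most $39\sqrt{NT}+N$ (Lattimore and Szepesvári, 2020, Theorem 9.1). Thus
$$\mathcal R(T)\le\epsilon T+39\sqrt{NT}+N.$$
Take $\epsilon=C_0T^{-2/(d+3)}$, so that $N\le T^{(d-1)/(d+3)}$. If this $\epsilon$ exceeds $1$, use $\mathcal R(T)\le T\le\epsilon T$ instead. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 4.1

Subtract $z_1$ from every $y_i$ and $z_i$, and then halve these vectors together with $\epsilon$ and $\eta$. The hypotheses are preserved, so we may assume $\|z_i\|\le\eta$.

Since $(\theta_i-\theta_j)\cdot(y_i-y_j)\ge\epsilon$, at most one index has $\|\theta_i\|\le\epsilon/8$, and at most one has $\|y_i\|\le\epsilon/8$. Discard these. Group the other indices by the values $\alpha,\rho\in\{1,\frac12,\frac14,\dots\}$ for which
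$$\|\theta_i\|\in(\alpha/2,\alpha],\qquad \|y_i\|\in(\rho/2,\rho].$$
There are at most $\log_2^2(16/\epsilon)\lesssim\epsilon^{-1/2}\le\epsilon^{-p}$ groups.

Within a group, divide $\theta_i$ by $\alpha$, and divide $y_i$ and $z_i$ by $\rho$. The separation condition and the two inner-product hypotheses now hold with $\epsilon'=\epsilon/(\alpha\rho)$. There are three cases.

*Case 1: $\epsilon'>1/(16K)$.* Lemma 3.3 at scale $1/(16K)$ bounds the size of the group by $(CK)^d$. These groups contribute at most $(CK)^d\epsilon^{-p}$ in total.

*Case 2: $\epsilon'\le1/(16K)$ and $\rho<4\eta$.* Lemma 3.3 bounds the size by $C^d(\alpha\rho/\epsilon)^{(d-1)/2}$. Summing over dyadic $\alpha\le1$ and $\rho<4\eta$ gives $C^d(\eta/\epsilon)^{(d-1)/2}$.

*Case 3: $\epsilon'\le1/(16K)$ and $\rho\ge4\eta$.* After rescaling,
$$\|z_i\|\le\tfrac14,\qquad \|\theta_i\|>\tfrac12,\qquad \|y_i-z_i\|>\tfrac14,\qquad |\theta_i\cdot(y_i-z_i)|\le\tfrac1{16}.$$
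Let $y_i(\mu)=(1-\mu)y_i+\mu z_i$, and consider the parallelogram
$$\Pi_i=\Big\{\lambda\theta_i+y_i(\mu):\ 1\le\lambda\le2,\ 0\le\mu\le\tfrac1{12K}\Big\}.$$
Its area is at least $\frac1{12K}\sqrt{\frac1{64}-\frac1{256}}\ge\frac1{120K}$. For $i\ne j$ and $\mu,\mu'\in[0,\frac1{12K}]$, the hypotheses give
$$\theta_i\cdot y_i(\mu)\ge\theta_i\cdot y_i-\tfrac{\epsilon'}{12},\qquad \theta_i\cdot y_j(\mu')\le\theta_i\cdot y_i-\tfrac{11}{12}g_{ij}+\tfrac{\epsilon'}{12}.$$
The same holds with $i$ and $j$ exchanged. So for $\lambda,\lambda'\in[1,2]$,
$$(\lambda\theta_i-\lambda'\theta_j)\cdot\big(y_i(\mu)-y_j(\mu')\big)\ge\tfrac{11}{12}(g_{ij}+g_{ji})-\tfrac23\epsilon'\ge\tfrac{\epsilon'}4 .$$
By (4), the parallelograms are at distance at least $\sqrt{\epsilon'}$ from each other.

Thicken each $\Pi_i$ by an open $(d-2)$-dimensional ball of radius $\sqrt{\epsilon'}/2$ orthogonal to its plane. The resulting sets are disjoint and lie in $4\mathbb B^d$. Each has volume at least $\omega_{d-2}(\epsilon'/4)^p/(120K)$. The group therefore has at most $C^dK(\alpha\rho/\epsilon)^p$ members. Since $p\ge1/2$, summing over $\alpha$ and $\rho$ gives $C^dK\epsilon^{-p}$.

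Adding the three cases proves the lemma. ∎

### B.2 Proof of Theorem 4.2

We use two results of Abbasi-Yadkori et al. (2011). By their Theorem 2, with probability at least $1-1/T$ we have $\|\theta^\star-\hat\theta_t\|_{M_t}\le\beta$ for all $t\le T$. By their Lemma 11, $\sum_{t\le T}\|x_t\|_{M_t^{-1}}^2\le2d\log(1+T)$.

We work on the first event, whose complement contributes at most $1$ to the regret. The sets $\Theta_t$ decrease and contain $\theta^\star$. Hence $V(\theta_t)=\theta_t\cdot y_t$ is nonincreasing and at least $V(\theta^\star)$. Put
$$D_t=V(\theta_t)-\theta^\star\cdot x_t\in[0,1],\qquad w_t=2\beta\|x_t\|_{M_t^{-1}}.$$
The gap of $a_t$ is at most $D_t$. Also $|(\theta-\theta^\star)\cdot x_t|\le w_t$ for all $\theta\in\Theta_t$. By Cauchy–Schwarz, the rounds with $D_t\le2w_t$ contribute $O(d\sqrt T\log T)$.

Fix $\epsilon\in\{\frac12,\frac14,\dots\}$, and consider the rounds with $D_t>2w_t$ and $D_t\in(\epsilon,2\epsilon]$. In these rounds $V(\theta_t)\in[V(\theta^\star),V(\theta^\star)+2\epsilon]$. Split them into eight classes, within each of which $V(\theta_t)$ varies by at most $\epsilon/4$.

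*Separation.* If $t<t'$ lie in one class, then
$$\theta_{t'}\cdot y_t\le\overline h_{\theta_{t'}}(a_t)=\theta_{t'}\cdot x_t\le V(\theta_t)-D_t+w_t\le V(\theta_t)-\tfrac\epsilon2\le\theta_{t'}\cdot y_{t'}-\tfrac\epsilon4 .$$
Each $y_t$ maximizes $\theta_t\cdot y$ over $\Phi$, so the pairs $(\theta_t,y_t)$ of the class are $(\epsilon/4)$-separated.

*Anchor.* Let $t_0$ be the first round of the class. For every $t$ in the class,
$$\theta_t\cdot y_t\ge\theta_t\cdot x_{t_0}\ge V(\theta_{t_0})-D_{t_0}-w_{t_0}\ge\theta_t\cdot y_t-3\epsilon .$$

Apply Lemma 4.1 at scale $\epsilon/4$, with $K=12$, $\eta=0$ and every anchor equal to $x_{t_0}$. The eight classes together contain at most $(C_0/\epsilon)^{p'}$ rounds, where $p'=\max\{p,2\}$.

Let $\epsilon_0=C_0T^{-1/p'}$. The scales $\epsilon\le\epsilon_0$ contribute at most $2\epsilon_0T$ in total. A scale $\epsilon>\epsilon_0$ contributes at most $2\epsilon T(\epsilon_0/\epsilon)^{p'}\le2\epsilon_0T(\epsilon_0/\epsilon)$, and these terms sum to at most $4\epsilon_0T$. Therefore
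$$\mathcal R(T)\lesssim T^{1-1/p'}+d\sqrt T\log T .$$
This proves the claim for $d\le6$.

Let $d\ge7$. If $T\le2^d$, then $\mathcal R(T)\le T\le8T^{1-1/p}$. Otherwise $d\sqrt T\log T\lesssim\sqrt T\log^2T\lesssim T^{3/5}\le T^{1-1/p}$. Since $1-1/p=(d-4)/(d-2)$, the proof is complete. ∎

## C Proofs in Section 5

We first justify the estimates used by Algorithms 2 and 3. Play $a$ for $n$ fresh rounds. By sub-Gaussian concentration, with conditional probability at least $1-T^{-2}$:

- the average reward is within $C\sqrt{(\log T)/n}$ of $f(a)$;
- the average response is within $C\sigma_b\sqrt{(d_2+\log T)/n}$ of $b^\star(a)$.

Let $\hat b$ be a point of $\mathcal B$ nearest to the average response. This at most doubles the error. Then $\hat x=\phi(a,\hat b)\in\Phi$ is within $s\sqrt{\Gamma/n}$ of $x(a)$.

At most $T$ estimates are made, so all are accurate with probability at least $1-1/T$. We assume this event in C.2 and C.3. Its complement contributes at most $1$ to the regret, and the leader plays arbitrarily if a step becomes undefined.

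### C.1 Proof of Proposition 5.2

Let $q=\min\{\bar s,T^{1/(p+2)}\}$ and $\Delta=(q^2/T)^{1/p}/96$. Since $q^{p+2}\le T$, we have $\Delta\le1/q$. Let $\mathcal A=\{u_1,\dots,u_N\}$ be the packing of A.1 in $\mathbb R^{d-1}$, so that $N\ge(6\Delta)^{-p}\ge4T/q^2\ge4$. Set
$$\mathcal B=[0,1],\qquad \phi(a,b)=\tfrac13\big(ba,\ 2-b(1-\Delta)\big),\qquad \theta_i=\tfrac12(u_i,1).$$
The map $\phi$ is $1$-Lipschitz in $b$ and takes values in $\mathbb B^d$. Moreover,
$$\theta_i\cdot\phi(a,b)=\tfrac13+\tfrac b6(u_i\cdot a-1+\Delta)\in[0,1].$$
Under $\theta_i$, the action $u_i$ has response $1$ and mean reward $\frac13+\frac\Delta6$. Every other action has response $0$ and mean reward $\frac13$. In the reference environment, all actions have response $0$ and mean reward $\frac13$. Choose $i$ as in A.1.

If $s\le1$, take $\sigma_b=0$. The two histories can be coupled until $u_i$ is played, so $\mathrm{TV}(P_0,P_i)\le P_0(n_i\ge1)\le T/N\le1/4$.

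If $s>1$, take $\sigma_b=s\ge q$. Then
$$\mathrm{KL}(P_0\|P_i)\le\frac TN\Big(\frac{\Delta^2}{72}+\frac1{2s^2}\Big)\le\frac{q^2}4\cdot\frac1{q^2}\le\frac12 .$$

In both cases, (2) gives $\mathcal R(T)\ge T\Delta/24\gtrsim T(q^2/T)^{1/p}$, which is the claimed bound. ∎

### C.2 Proof of Proposition 5.3

We show that each phase starts with the following invariant:

> The set $\mathcal A'$ is compact and contains an optimal action, and $f(\mathcal A')\subseteq[v,v+4\epsilon]$.

It holds initially. Fix a phase that starts with it.

**Step 1: There are few alarms.** If $\|\theta-\theta^\star\|\le\delta$, then $|\theta\cdot\hat x-\hat r|\le3\delta$ in every call of $\mathsf{Cut}$. Thus
$$\theta^\star+\delta\mathbb B^d\subseteq\mathcal C\subseteq2\mathbb B^d$$
throughout the phase. In particular, $\ell$ is continuous with $\ell\le f$, and $w$ is a seminorm with $w(y)\le4\|y\|$.

An alarm at $a$ implies $w(x(a))>3\rho_j/8-\rho_j/8\ge\epsilon/4$. Before $\mathcal C$ is updated, the estimate $\hat x$ made by $\mathsf{Cut}(a)$ therefore satisfies
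$$w(\hat x)\ge\epsilon/4-4\delta\ge12d\delta.$$

Let $m$ be the largest $(d-1)$-volume of a section of $\mathcal C$ orthogonal to $\hat x$. Form the two cones over this section whose apexes maximize and minimize $\theta\cdot\hat x$ on $\mathcal C$. They show that
$$\mathrm{vol}(\mathcal C)\ge\frac{m\,w(\hat x)}{d\,\|\hat x\|}\ge\frac{12\delta m}{\|\hat x\|}.$$
The part of $\mathcal C$ kept by the cut has volume at most $6\delta m/\|\hat x\|$. So each alarm at least halves the volume, and there are at most $d\log_2(2/\delta)$ alarms.

**Step 2: A sweep without alarms implies $f<\tau+\epsilon$ on $\mathcal A_\tau$.** Define $Y_{\tau,0}$ by the same formula as $Y_{\tau,j}$, with $\rho_0=\epsilon/2$. For $0\le j\le J$, let
$$F_j=\max_{y\in Y_{\tau,j}}\theta^\star\cdot y,\qquad \tau_j=\tau+\frac\epsilon2+\frac{j\epsilon}{2J}.$$
If $a\in\mathcal A_\tau$ offers $y$ and $w(y)\le\epsilon/2$, then $\theta^\star\cdot y\le\ell(a)+\epsilon/2$. Hence $F_0\le\tau_0$. Since $\rho_J\ge4$, we also have $F_J=\max_{\mathcal A_\tau}f$.

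Suppose that $F_J\ge\tau+\epsilon=\tau_J$. Let $j\ge1$ be the least positive index with $F_j\ge\tau_j$. Then $F_{j-1}\le\tau_{j-1}$. Also $F_j\in[v,v+4\epsilon]$, so $\theta^\star\in S_{\tau,j}$. The net therefore contains a feature $y$ with
$$\theta^\star\cdot y\ge\tau_j-\frac\epsilon{4J}>F_{j-1}.$$
The action $a$ tested for $y$ satisfies $\theta^\star\cdot x(a)\ge\theta^\star\cdot y>F_{j-1}$. So $x(a)\notin Y_{\tau,j-1}$, which means that $w(x(a))>\rho_j/2$. Its estimate has width above $\rho_j/2-\rho_j/8$ and raises an alarm. This is a contradiction.

**Step 3: The invariant is preserved.** Suppose some $a\in\mathcal A'$ has $\ell(a)>v+2\epsilon$. Then $V(\theta^\star)>v+2\epsilon$. By Step 2, no optimal action lies in $\mathcal A_{v+\epsilon}$, so none is removed. The remaining actions form a compact set and have values in $[v+\epsilon,v+4\epsilon]$.

Otherwise $\mathcal A_{v+2\epsilon}=\mathcal A'$, and Step 2 puts all values in $[v,v+3\epsilon]$. In both cases the invariant holds with $3\epsilon/4$ in place of $\epsilon$.

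**Step 4: The nets are small.** Assume $\epsilon\ge1/T$. Let $(\theta_i,y_i)_{i\le N}$ be the list built for $Y_{\tau,j}$, with $N\ge2$. Let $\hat x_0$ be the estimate made by the first cut of the phase.

Since $f(a_0)\in[v,v+4\epsilon]$, every $\theta\in\mathcal C$ has $\theta\cdot\hat x_0\in[v-4\delta,\,v+4\epsilon+4\delta]$. Put $y_i'=y_i-\hat x_0$. Using $\theta_i\cdot y_i\in[v,v+4\epsilon]$ and $w(y_i)\le\rho_j$, we get, for all $i,k$,
$$|\theta_i\cdot y_i'|\le5\epsilon,\qquad |\theta_k\cdot y_i'|\le5\epsilon+\rho_j\le6\rho_j .$$

Project the $y_i'$ onto $E=\mathrm{span}\{\theta_i\}$. This changes none of the products $\theta_k\cdot y_i'$. By the theorem of John (1948) for symmetric convex bodies, there is an invertible linear map $A$ of $E$ with
$$d^{-1/2}(\mathbb B^d\cap E)\subseteq A\,\mathrm{conv}\{\pm\theta_i\}\subseteq\mathbb B^d\cap E .$$
It follows that $\|A\theta_i\|\le1$ and $\|A^{-\top}y_i'\|\le6\sqrt d\,\rho_j$.

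The pairs $\big(A\theta_i,\ A^{-\top}y_i'/(6\sqrt d\rho_j)\big)$ thus lie in $\mathbb B^d\times\mathbb B^d$ and are $\epsilon/(24J\sqrt d\rho_j)$-separated. They satisfy Lemma 4.1 with all anchors $0$, $\eta=0$ and $K=20J$. Since $d\le3p$,
$$N\le(CJ)^d\big(24J\sqrt d\,\rho_j/\epsilon\big)^p\le(\Lambda\rho_j/\epsilon)^p .$$

**Step 5: Summing the regret.** By Steps 1 and 4, a phase with $\epsilon\ge1/T$ lasts at most
$$\Big(1+d\log_2\frac2\delta\Big)\bigg[2+\frac{\Gamma(1+s^2)}{\delta^2}+2\sum_{j=1}^J\Big(\frac{\Lambda\rho_j}\epsilon\Big)^p\Big(1+\frac{1024\,\Gamma s^2}{\rho_j^2}\Big)\bigg]\le\bar s^2\Big(\frac{\Lambda_1}\epsilon\Big)^p$$
rounds. Here $\Lambda_1\ge1$ is another factor of the form $\Lambda$, and we used $p\ge2$ and $\rho_j<8$.

Let $\epsilon_0=\Lambda_1(\bar s^2/T)^{1/p}\ge1/T$. By the invariant, every action played in a phase has gap at most $4\epsilon$. So the phases with $\epsilon<\epsilon_0$ cost at most $4\epsilon_0T$ in total.

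A phase with $\epsilon\ge\epsilon_0$ costs at most $4\epsilon T(\epsilon_0/\epsilon)^p\le4\epsilon_0T(\epsilon_0/\epsilon)$. These terms sum to at most $16\epsilon_0T$. Hence $\mathcal R(T)\le20\epsilon_0T+1$, as claimed. ∎

### C.3 Proof of Proposition 5.4

We show by induction that $a_0$ has gap at most $2\epsilon$ when the phase with parameter $\epsilon$ begins. This is trivial for $\epsilon=1/2$.

Given the claim, $x(a_0)\in X$ shows that $\theta^\star\in S$. So the best action chosen in step 2 has gap at most $\epsilon/2$. Step 3 never discards this action, and after level $\gamma$ every survivor is within $4\gamma$ of it. The final survivors have gap at most $\epsilon$, which completes the induction.

For each pair $(\theta_i,y_i)$ of the net, choose an anchor $z_i\in\arg\max_{z\in X}\theta_i\cdot z$. Lemma 4.1 applies at scale $\epsilon/2$, with $K=4$ and $\eta=2\kappa\epsilon$. For suitable absolute constants $c_0$ and $C_0$, the size of the net is
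$$N\le C^d\Big((2/\epsilon)^p+(4\kappa)^{(d-1)/2}\Big)\le(C_0/\epsilon)^p+Q\le2T\epsilon_*^2 .$$
The last inequality uses $\epsilon\ge\epsilon_*$ and the definition of $\epsilon_*$.

Step 1 costs at most $2\epsilon\big(1+\Gamma s^2/(\kappa\epsilon)^2\big)\lesssim\Gamma Q/\epsilon$. At level $\gamma$ of step 3, each action played has gap at most $8\gamma+\epsilon/2\le12\gamma$. So step 3 costs $O(\sum_\gamma N\Gamma/\gamma)=O(\Gamma N/\epsilon)$.

A phase therefore costs $O(\Gamma T\epsilon_*^2/\epsilon)$, and all phases together cost $O(\Gamma T\epsilon_*)$. The final action has gap at most $2\epsilon_*$. Hence $\mathcal R(T)\lesssim\Gamma T\epsilon_*$, which is the claimed bound. ∎

### C.4 Proof of Theorem 5.1

The minimum in the first term of $\Psi$ is attained by its first entry exactly when $s\le T^{2/(d+2)}$. For the upper bound, use Proposition 5.3 in that range, Proposition 5.4 when $T^{2/(d+2)}<s\le\sqrt T$, and Theorem 3.4 when $s>\sqrt T$.

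For the lower bound, it suffices to match the larger of the two terms of $\Psi$. Proposition 5.2 matches the first. If $s<1$, the second term is at most $\sqrt T$, which is at most the first term because $d\ge6$.

If $s\ge1$, take the game of A.1 with $q=\min\{s,\sqrt T\}$ and $\sigma_b=\sqrt{2T}$. It has $d_2=d+1$. Its feature map is $\sqrt2\,\eta$-Lipschitz in $b$, so its noise level is at most $2q/3\le s$. The bound (3) then matches the second term. ∎
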